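# The confidence distributions that can be added in finite sample

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A sample of parameter draws is convenient because one can compute with it. For a total over several groups, one adds the draws and reads off two percentiles. For a comparison, one subtracts them. A Bayesian is entitled to do this. A frequentist who knows only that each set of draws gives correct intervals on its own has no such guarantee. This paper determines exactly when the guarantee holds.

Our starting point is the SwiZs of Guerrier, Karemera, Orso and Victoria-Feser (2019), which produces a draw by solving an estimating equation in the parameter, with the simulated noise held fixed. These authors present the draws both as an approximate posterior sample and as a source of exact confidence regions, and they expect exactness to carry over to marginal intervals. Orso, Karemera, Victoria-Feser and Guerrier (2024) study the method under the name of implicit bootstrap, and give a sufficient condition for exactness for one given function of the parameter. The practice of adding draws is much older. It is Fisher's (1935) solution of the two-sample problem. It is used in generalized fiducial inference (Hannig et al., 2016), for melded intervals (Fay et al., 2015), and in the international guide for propagating measurement uncertainty (JCGM, 2008).

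It has long been known that the practice can fail. Bartlett (1936) showed that Fisher's solution is not exact, and Stein (1959) gave a severe failure for a nonlinear function. See Pedersen (1978), Xie and Singh (2013), Taraldsen and Lindqvist (2013) and Balch et al. (2019) for later discussions. It is also known that the practice succeeds in location models, and Fraser (2011) argues that such linearity is what reconciles posterior probability with confidence. The closest characterizations concern other properties. Lindley (1958) found the one-parameter models whose fiducial distribution is a posterior; see also Taraldsen and Lindqvist (2015). Buehler (1959) and Heath and Sudderth (1978) study inferences that withstand bets chosen after seeing the data. To our knowledge, there is no description of the methods whose ordinary, unconditional coverage survives addition.

We give this description in Section 3. Take any method that returns a distribution for a real quantity, in any model, with any nuisance parameters. Add the draws from independent replicates, and from one measurement with a known error distribution. The resulting 95% percentile interval always has at least 95% coverage if and only if the method is a *conditional location method*: given the shape of the reported distribution, the true value is placed within it exactly as a draw would be. No smoothness, continuity or moment condition is required. In particular, no method is safely conservative under addition, since validity at one level forces exactness at all levels. When coverage is averaged over a prior and transformations are allowed, the same theorem characterizes posterior distributions.

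In Section 4 we draw the consequences for frequentist inference. For a normal mean with unknown variance, for instance, no method at all survives addition. We also prove a converse that needs no external measurement. Among smooth regression models indexed by a linear predictor, the SwiZs is exact for all linear combinations in all designs only in the transformed linear model. Section 5 gives the asymptotic counterpart and Section 6 gathers examples. The proofs are in the Appendix.

## 2 Setup

The data $x=g(\theta_0,u)$ are generated from a parameter $\theta_0\in\Theta$ and a noise $u$ with known distribution. The quantity of interest is a real number $\psi_0=\psi(\theta_0)$. Given an auxiliary statistic $\hat\pi$ and an independent copy $u^*$ of $u$, a SwiZs draw is a solution $\theta^*$ of
$$\hat\pi\{g(\theta^*,u^*)\}=\hat\pi(x).$$
The conditional distribution of $\psi(\theta^*)$ given $x$ is one instance of the following notion. Bootstrap, fiducial and posterior distributions are others.

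**Definition 1 (method).** A *method* is a measurable map from the data, possibly augmented by an independent randomization, to a probability distribution $Q$ on $\mathbb R$. We attach to it:

1. the *draws* $\psi_1^*,\psi_2^*,\dots$, which are independent with distribution $Q$ given the data;
2. the *errors* $e_j=\psi_j^*-\psi_0$, with the convention $e_0=0$, and their conditional distribution $\nu=Q(\psi_0+\cdot)$;
3. the *centre* $m$, which is the smallest median of $Q$, and the *shape* $\mu=Q(m+\cdot)$.

The method is *exact* if $H=Q((-\infty,\psi_0])$ is uniform on $(0,1)$.

The centre and the shape are computed from the data alone. When $Q$ has a positive density, the equal-tailed percentile interval of level $1-\alpha$ covers $\psi_0$ exactly when $\alpha/2\le H\le1-\alpha/2$. We call this interval *valid* if its coverage is at least $1-\alpha$.

**Example 2 (location experiment).** We observe $z=\tau-y$, where $\tau$ is unknown and $y$ has a known density $\rho$ with distribution function $G$. A SwiZs draw is $z+y^*$, its error is $y^*-y$, and $H=G(y)$ is uniform. We denote by $\mathcal R$ the set of positive, infinitely differentiable densities.

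**Definition 3 (sums of methods).** Consider methods for $\psi^{(1)},\dots,\psi^{(N)}$ based on independent experiments. The method for $\sum_l a_l\psi^{(l)}$ takes one draw from each, independently, and forms the same linear combination.

By *replicates* we mean independent copies of one experiment, each analysed separately by the same method. For the sum of $N$ replicates and one location experiment, the variable $H$ of Definition 1 is
$$H_{N,\rho}=\int G(y-s)\,(\nu_1*\dots*\nu_N)(ds),\tag{1}$$
where $\nu_1,\dots,\nu_N$ are independent copies of $\nu$, and $y\sim\rho$ is independent of them.

**Definition 4 (conditional location method).** A method is a *conditional location method* if, for every Borel set $B$,
$$\Pr(\psi_0-m\in B\mid\mu)=\mu(B)\quad\text{almost surely.}$$

If this holds at every parameter value, then given the shape, $m$ is an observation from a location family with known error distribution. When $\mu$ has a density, $Q$ is the flat-prior posterior in that conditional model. The shape may be random, and its distribution may depend on the parameter.

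*Remark 1.* Unless stated otherwise, probabilities refer to one fixed $\theta_0$. All the properties above depend only on the law of the random measure $\nu$, because $\nu$ has shape $\mu$ and centre $m-\psi_0$. The results of Section 3 therefore also apply when $\theta_0$ is drawn from a prior, independently in each replicate.

## 3 Equivalent properties

We now state the main result.

**Theorem 5 (methods that can be added).** *Fix $\alpha\in(0,1)$. For any method, the following are equivalent.*

1. *For every $N\ge1$ and every $\rho\in\mathcal R$, the interval of level $1-\alpha$ for $\psi^{(1)}+\dots+\psi^{(N)}+\tau$, based on $N$ replicates and one location experiment, is valid.*
2. *For every $N\ge1$ and every log-concave $\rho\in\mathcal R$, the method for this sum is exact.*
3. *For every $k\ge1$, the vector $(e_0-\bar e,\dots,e_k-\bar e)$ is exchangeable, where $\bar e$ is the average of $e_0,\dots,e_k$.*
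4. *The method is a conditional location method.*

*Moreover, any linear combination of independent conditional location methods is a conditional location method, and it is exact whenever its distribution is almost surely continuous.*

Property 1 is an inequality on an unconditional probability at a single level. Property 4 is an equality that holds conditionally on a possibly infinite-dimensional statistic. Property 3 connects them: once the origin is forgotten, the true value cannot be told apart from the draws. It can be examined by simulation without knowing the shape.

The theorem identifies the largest collection of methods within which one may add freely. If a collection contains the location experiments, is closed under independent sums, and gives valid intervals, then all its members are conditional location methods.

*Remark 2.* It may be surprising that widening a distribution offers no protection. Take $\nu=\mathcal N(0,1)$, so that the centre is always correct and all the reported uncertainty is superfluous. Let $\rho$ put 4% of its mass in a narrow cluster, far to the left of a very diffuse remainder. When $y$ falls in the cluster, $H$ is close to $0.02$ and the 95% interval misses. The upper endpoint still fails with probability close to $0.025$, so the coverage is close to 93.5%.

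Such multimodal densities serve only to pass from validity to exactness. Property 2 does not involve them, and its proof uses only small perturbations of the normal density. The next result reduces in two other ways the sums that need to be checked.

**Theorem 6 (fewer sums suffice).** *Each of the following conditions implies that the method is a conditional location method.*

1. *We have $\mathbb E\exp(c|e_1|)<\infty$ for some $c>0$. For one $\alpha\in(0,1)$ and every $\rho\in\mathcal R$, the intervals of level $1-\alpha$ for $\psi^{(1)}+\tau$ and for $\psi^{(1)}-\psi^{(2)}+\tau$ are valid.*
2. *There is one location experiment, whose error has finite moments of all orders and nonzero cumulants of all orders $r\ge2$, such that the method for*
$$\psi^{(1)}+\dots+\psi^{(N)}+a_1\tau^{(1)}+\dots+a_L\tau^{(L)}$$
*is exact for all $N,L\ge1$ and all nonzero $a\in\mathbb R^L$. Here the $\tau^{(l)}$ refer to replicates of that experiment.*

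By the first part, a two-sample comparison with a systematic error already reveals any defect of a method with light tails. The second sample cannot be dropped, as Example 16 shows. By the second part, a single familiar partner can replace the whole class $\mathcal R$. The logarithm of an exponential rate is such a partner (Example 13).

Guerrier et al. (2019) also ask for which prior the SwiZs agrees with approximate Bayesian computation. Theorem 5 turns this into a question about coverage.

**Corollary 7 (average coverage characterizes posteriors).** *Let $\Theta\subset\mathbb R^p$ be a Borel set, let $\theta_0$ have a proper prior, and let $\Pi$ be a data-dependent distribution on $\Theta$. The following are equivalent.*

1. *For every bounded measurable $\psi$, the image of $\Pi$ under $\psi$ has Property 1 of Theorem 5, with coverage averaged over the prior.*
2. *The conditional distribution of $\theta_0$ given $\Pi$ is $\Pi$.*

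*When $p=1$, nondecreasing functions $\psi$ suffice in the first statement.*

If $\Pi$ is a one-to-one measurable function of $\hat\pi$, the second statement says that $\Pi$ is the posterior given $\hat\pi$, which is the target of approximate Bayesian computation. In forecasting, this property is called auto-calibration (see Gneiting and Resin, 2023). It is known that a posterior based on part of the data passes coverage checks of this kind (Modrák et al., 2022). The content of the corollary is the converse.

## 4 Limits of exact frequentist inference in finite sample

A frequentist guarantee must hold at every parameter value. We call a method *additive* if the properties of Theorem 5 hold at every $\theta_0\in\Theta$.

**Corollary 8 (obstructions).**

1. *The error $e_1$ of an additive method is symmetric about zero at every $\theta_0$.*
2. *Suppose that $\psi(\Theta)=\mathbb R$ and that $e_1$ has support $\mathbb R$ at every $\theta_0$. Let $h$ be continuous and strictly increasing. If the method and its image under $h$ are both additive, then $h$ is affine.*
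3. *Suppose that the distributions of the data are mutually absolutely continuous, and that $\psi$ is nonconstant with a finite infimum $\psi_-$. Then no method whose draws lie in $[\psi_-,\infty)$ is additive.*
4. *For the mean of a normal sample of fixed size with unknown variance, no method is additive.*

Thus a method with full support can be added on at most one scale, although its own percentile intervals respect every monotone transformation. The third statement applies to variance components, degrees of freedom and inequality indices on their natural scales. The last two statements are not particular to the SwiZs, so no choice of auxiliary statistic or generating mechanism can overcome them.

Theorem 5 uses location experiments from outside the model. When the auxiliary statistic is a scalar, we can do without them.

**Assumption 9 (smooth one-parameter model).** The parameter set is $\mathbb R$. The statistic $T$ takes values in an open interval $\mathcal T$ and has distribution function $F(t;\theta)$, where:

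1. $F$ is twice continuously differentiable on $\mathcal T\times\mathbb R$, with $\partial_tF>0$ and $\partial_\theta F<0$;
2. for each $t$, the map $\theta\mapsto F(t;\theta)$ has range $(0,1)$;
3. $\sup_t|\partial_\theta^2F(t;\theta)|$ is bounded on bounded sets of $\theta$.

The statistic may be computed from any number of observations. Under any mechanism for which $T$ increases continuously and strictly through $\mathcal T$ as $\theta$ increases, the SwiZs distribution is Fisher's:
$$\Pr(\theta^*>c\mid T)=F(T;c).\tag{2}$$
On its own, it is exact for $\theta$.

**Theorem 10 (one partner suffices).** *Suppose that Assumption 9 holds. Consider any independent method, for a quantity $\psi$, whose error $e$ satisfies $0<\mathbb Ee^2<\infty$. Suppose that, along a sequence of nonzero $b$ tending to zero, the method for $\theta+b\psi$ obtained from (2) is exact for every $\theta$. Then there are an increasing function $\Lambda$ and a distribution function $G$ such that*
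$$F(t;\theta)=G\{\Lambda(t)-\theta\}.\tag{3}$$
*Conversely, under (3) the method (2) is additive.*

The partner may be a normal mean, or a second sample from the same model. The families (3) are those that Lindley (1958) obtained by asking that (2) be a posterior. Here they come from coverage alone. The proof shows that exactness forces the fiducial density to solve Burgers' equation, whose characteristics would leave the unit interval unless the density is stationary.

**Corollary 11 (regression).** *Let $Y_1,\dots,Y_n$ be independent with distribution functions $F(\cdot\,;x_i^T\beta)$, and generated by inversion. Suppose that $F$ satisfies Assumption 9, and that the error of (2) has a finite second moment at some $\theta$.*

1. *If $F$ has the form (3), take as auxiliary statistic the least squares estimator computed from the $\Lambda(Y_i)$. Then the SwiZs is exact for every nonzero linear combination of $\beta$, in every design of full column rank.*
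2. *Otherwise, already for the design $I_2$ and for every one-to-one auxiliary statistic, the SwiZs fails to be exact for some nonzero linear combination at some $\beta$.*

*Remark 3.* These results show that some sum fails, and the loss of coverage need not be large. They do not exclude validity for a restricted set of partners, such as Robinson (1976) found numerically for two Student distributions. Nor do they cover procedures that use a different distribution for each endpoint. We do not know whether, beyond the setting of Theorem 10, exactness for all linear combinations of replicates alone implies the conditional location property.

## 5 Asymptotic counterpart

Theorem 5 is stable under limits. Consider a sequence of methods, and let $\nu^{[n]}$ be the conditional distribution of the rescaled error $r_ne_1$, for some constants $r_n>0$. The error of the location experiment is taken on the same scale. Probability measures on $\mathbb R$ carry the weak topology.

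**Proposition 12 (asymptotic addition).** *Suppose that $\nu^{[n]}$ converges in law to a random probability measure $\nu$, viewed as a method with $\psi_0=0$. Fix $\alpha\in(0,1)$. The following are equivalent.*

1. *For every $N$ and every $\rho\in\mathcal R$, the lower limit of the coverage in Property 1 of Theorem 5 is at least $1-\alpha$.*
2. *All these coverages converge to $1-\alpha$.*
3. *The limit $\nu$ is a conditional location method.*

In regular models the limit is a normal location experiment, which explains why first-order theory sees no difficulty in adding draws. The obstruction persists when the limit shape is random and informative about the standardized error, as with a Student distribution whose degrees of freedom stay fixed.

## 6 Examples

**Example 13 (exponential rate and uniform upper bound).** For an exponential sample of size $n\ge2$, the SwiZs based on the sample mean is $\theta^*=\theta_0w^*/w$, where $w$ and $w^*$ are independent gamma variables with shape $n$. For $\log\theta$ this is a location experiment, so products and ratios of rates have exact intervals. The cumulants of $\log w$ of order $r\ge2$ are values of polygamma functions and are nonzero. This experiment can therefore serve as the partner in Theorem 6. The same holds for the logarithm of a uniform upper bound estimated by the sample maximum, whose error is exponential.

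For $\theta$ itself, $\mathbb Ee_1=\theta_0/(n-1)>0$. For the sum of $N$ rates equal to $\theta_0$, the expectation of $H$ is the probability that a sum of $N$ independent errors is nonpositive. By the law of large numbers it tends to zero, and so does the coverage. Yet the joint experiment has a smooth pivot of the same dimension as the parameter, and the sum is a coordinate after a linear reparametrization. A joint pivot therefore does not make marginal intervals exact.

**Example 14 (regression with a random design).** Let $Y=X\beta+\varepsilon$, where $\varepsilon$ has a known distribution and is independent of the design $X$. The distribution of $X$ may be completely unknown. Let the auxiliary estimator satisfy $\hat\pi(Y+Xb)=\hat\pi(Y)+b$, as least squares and the usual robust M-estimators do. With $X$ held at its observed value,
$$\beta^*-\beta_0=\hat\pi(\varepsilon)-\hat\pi(\varepsilon^*).$$
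For each linear combination of $\beta$, Property 3 of Theorem 5 holds given $X$, and hence unconditionally. The method is additive, and its shape is random. Pitman's (1939) flat-prior posterior in a location sample is additive for the same reason, with the configuration of the sample in place of $X$.

**Example 15 (normal mean with unknown variance).** The SwiZs based on the sample mean and variance is the usual Student distribution. It is exact, but by Corollary 8 neither it nor any substitute is additive. The sample size must be fixed for this conclusion. Stein's (1945) two-stage sampling yields an estimator whose error is a known multiple of a Student variable. This is a location experiment, and it can be added, as in Chapman's (1950) two-sample test.

**Example 16 (one replicate is not enough).** Let $\varphi$ be the standard normal density. Let $b_1,b_2$ be linearly independent smooth functions with compact support in $(0,\infty)$, and put $K_\omega=\eta(b_1\cos\omega+b_2\sin\omega)$. For small $\eta>0$,
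$$\mu_\omega=\varphi+K_\omega'',\qquad\lambda_\omega=\mu_\omega+\partial_\omega K_\omega'$$
are positive densities. We observe a uniform angle $\omega$ and $m=\psi_0-X$, where $X$ has density $\lambda_\omega$ given $\omega$. We report the distribution with centre $m$ and shape $\mu_\omega$. The shape determines $\omega$, and $\lambda_\omega\ne\mu_\omega$, so this is not a conditional location method.

It nevertheless stays exact when any location experiment with $\rho\in\mathcal R$ is added. Fix $\beta\in(0,1)$, and let $q_\omega$ solve $(G*\mu_\omega)(q_\omega)=\beta$. This is a smooth periodic function of $\omega$, and
$$\Pr(H_{1,\rho}\le\beta\mid\omega)=(G*\lambda_\omega)(q_\omega)=\beta+(\rho*\partial_\omega K_\omega)(q_\omega).$$
Define
$$J(\omega,q)=\int_0^q(G*\varphi)(s)\,ds+(\rho*K_\omega)(q)-\beta q.$$
The derivative $\partial_qJ=G*\mu_\omega-\beta$ vanishes at $q_\omega$. Hence $(\rho*\partial_\omega K_\omega)(q_\omega)$ is the derivative of the periodic function $\omega\mapsto J(\omega,q_\omega)$, and it averages to zero. Thus $H_{1,\rho}$ is uniform. The errors have exponential moments, so by Theorem 6 the interval for $\psi^{(1)}-\psi^{(2)}+\tau$ undercovers for some $\rho$.

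## Appendix A Technical results

Throughout, $\nu$ is a random probability measure on $\mathbb R$, with distribution function $F_\nu$ and characteristic function $\hat\nu(t)=\int e^{\mathrm its}\nu(ds)$. For an independent $y$ with density $\rho$, we write
$$H_\rho=\int G(y-s)\,\nu(ds)=\int F_\nu(y-z)\rho(z)\,dz.$$

**Lemma 17 (validity forces exactness).** *Let $0<a<b<1$. If $\Pr(a\le H_\rho\le b)\ge b-a$ for every $\rho\in\mathcal R$, then $H_\rho$ is uniform for every $\rho\in\mathcal R$.*

*Proof.* Fix $\rho\in\mathcal R$ and $\beta\in(0,1)$. For $c,w>0$ with $c+w<1$, let $\rho_L\in\mathcal R$ be the mixture of $\mathcal N(-L^2,L^2)$, $\rho$ and $\mathcal N(L^2,L^2)$ with weights $c$, $w$ and $1-c-w$. Let $G_L$ be its distribution function. Let $Z$ be standard normal, with distribution function $\Phi$. For each fixed $s$, as $L\to\infty$,
$$\begin{aligned}
G_L(-L^2+LZ-s)&\to c\,\Phi(Z),\\
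G_L(y-s)&\to c+wG(y-s),\\
G_L(L^2+LZ-s)&\to c+w+(1-c-w)\Phi(Z).
\end{aligned}$$
Integrate against $\nu$ and use dominated convergence. Then $H_{\rho_L}$ converges in law to the mixture, with the same weights, of a uniform variable on $(0,c)$, the variable $c+wH_\rho$, and a uniform variable on $(c+w,1)$. Since $[a,b]$ is closed, this limit gives it probability at least $b-a$.

First take $c=a-w\beta$, with $w$ so small that $c>0$ and $c+w<b$. We obtain
$$b-a\le w\Pr(H_\rho\ge\beta)+b-c-w,$$
that is, $\Pr(H_\rho\ge\beta)\ge1-\beta$. Next take $c=b-w\beta$, with $w$ so small that $c>a$ and $c+w<1$. We obtain
$$b-a\le c-a+w\Pr(H_\rho\le\beta),$$
that is, $\Pr(H_\rho\le\beta)\ge\beta$. Hence $\Pr(H_\rho<\beta)\le\beta\le\Pr(H_\rho\le\beta)$ for every $\beta$, and $H_\rho$ is uniform. ∎

For $k\ge1$, define
$$D_k(y_0,\dots,y_k)=\sum_{j=0}^k\mathbb E\prod_{l\ne j}F_\nu(y_j-y_l)-1.$$
This function is bounded and symmetric, and it is unchanged by a common translation of its arguments. Writing $H_\rho^k$ as a $k$-fold integral and symmetrizing gives
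$$(k+1)\,\mathbb EH_\rho^k-1=\int D_k(y_0,\dots,y_k)\prod_{j=0}^k\rho(y_j)\,dy_j.\tag{4}$$
The left side is zero when $H_\rho$ is uniform.

**Lemma 18 (removing the noise).** *We have $D_k=0$ almost everywhere, for every $k$, under either of the following conditions.*

1. *$H_\rho$ is uniform for every log-concave $\rho\in\mathcal R$.*
2. *$H_\rho$ is uniform whenever $\rho$ is the density of a nonzero linear combination of independent copies of one error as in the second part of Theorem 6.*

*Proof.* (1) Let $h$ be real, smooth and compactly supported. For small $|t|$, the function $\varphi+th$ is positive and log-concave. Applying (4) to its normalization gives
$$\int D_k\,(\varphi+th)^{\otimes(k+1)}=0.$$
The left side is a polynomial in $t$, so its coefficient $\int D_k\,h^{\otimes(k+1)}$ is zero. Since $D_k$ is symmetric, polarization gives $\int D_k\,h_0\otimes\dots\otimes h_k=0$ for all such $h_0,\dots,h_k$. Hence $D_k=0$ almost everywhere.

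(2) By translation invariance we may centre the error. Denote its cumulants by $c_r$. Let $Y_1,Y_2,\dots$ be independent vectors in $\mathbb R^{k+1}$ whose coordinates are independent copies of it. By (4), for all $a\in\mathbb R^L$ and $n\ge1$,
$$\mathbb E\,D_k\Big(\sum_{l\le L}a_lY_l+(nc_2)^{-1/2}\sum_{L<l\le L+n}Y_l\Big)=0.$$
The function $D_k$ is continuous outside countably many hyperplanes, namely those on which some $y_j-y_l$ is an atom of the measure $\mathbb E\nu$. The central limit theorem therefore gives
$$\mathbb E\,d\Big(\sum_{l\le L}a_lY_l\Big)=0,\qquad\text{where } d=D_k*\varphi^{\otimes(k+1)}.$$
The function $d$ is symmetric and real analytic, and each of its derivatives is bounded. We may thus differentiate in $a$ under the expectation. The Taylor series at $a=0$ is the formal series
$$\exp\Big\{\sum_{r\ge2}\frac{c_r}{r!}\Big(\sum_{l\le L}a_l^r\Big)p_r(\partial)\Big\}\,d\,(0),\qquad p_r(\partial)=\sum_{j=0}^k\partial_j^r,$$
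and it vanishes. Distinct products of the power sums $\sum_la_l^r$ of total degree at most $L$ are linearly independent. Since $L$ is arbitrary and every $c_r$ is nonzero, we get $d(0)=0$ and
$$p_{r_1}(\partial)\cdots p_{r_s}(\partial)\,d\,(0)=0\qquad\text{for all } r_1,\dots,r_s\ge2.$$
Also $p_1(\partial)d\equiv0$, by translation invariance. Power sums generate the symmetric polynomials, so $P(\partial)d(0)=0$ for every symmetric polynomial $P$. Because $d$ is symmetric, the same holds for every polynomial. Thus $d\equiv0$. The Fourier transform of the normal density has no zeros, so $D_k=0$ almost everywhere. ∎

On the hyperplane $\Xi_k=\{\xi\in\mathbb R^{k+1}:\xi_0+\dots+\xi_k=0\}$, define the continuous functions
$$f_j(\xi)=\mathbb E\prod_{l\ne j}\hat\nu(\xi_l),\qquad j=0,\dots,k.$$

**Lemma 19 (Fourier identity).** *If $D_k=0$ almost everywhere, then $\sum_{j=0}^k\xi_jf_j(\xi)=0$ on $\Xi_k$.*

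*Proof.* Let $A_0,\dots,A_k$ be smooth and compactly supported, and define the Schwartz functions $h_j(y)=\int e^{-\mathrm ity}A_j(t)\,dt$. By Fubini's theorem,
$$\int F_\nu(y-z)h_l'(z)\,dz=\int h_l(y-s)\,\nu(ds)=\int e^{-\mathrm ity}\hat\nu(t)A_l(t)\,dt.$$
Integrate $D_k$ against $h_0'\otimes\dots\otimes h_k'$. The constant $-1$ contributes zero. In the $j$th term, integrate first over the $y_l$ with $l\ne j$, using the last display. Then integrate over $y_j$, using
$$\int h_j'(y)e^{\mathrm i\xi_jy}\,dy=-2\pi\mathrm i\,\xi_jA_j(\xi_j),\qquad\xi_j=-\sum_{l\ne j}\xi_l.$$
The measure $d\xi=\prod_{l\ne j}d\xi_l$ on $\Xi_k$ does not depend on $j$. We obtain
$$\int_{\Xi_k}\Big\{\sum_j\xi_jf_j(\xi)\Big\}\prod_lA_l(\xi_l)\,d\xi=0.$$
Let the $A_l$ be nonnegative and concentrate near the coordinates of a given point of $\Xi_k$. The claim follows by continuity. ∎

The next lemma rests on the idea that a random measure may look the same from the origin as from a point drawn from it. This idea comes from Palm theory (Mecke, 1967; Last and Thorisson, 2009).

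**Lemma 20 (exchangeability).** *Properties 3 and 4 of Theorem 5 are each equivalent to the statement that $f_0=\dots=f_k$ on $\Xi_k$ for every $k$.*

*Proof.* The law of $(e_j-\bar e)_{j\le k}$ is determined by its characteristic function on $\Xi_k$, which is $f_0$. For a permutation $\sigma$ of $\{0,\dots,k\}$, we have $f_0(\xi_{\sigma(0)},\dots,\xi_{\sigma(k)})=f_{\sigma(0)}(\xi)$. Hence Property 3 is equivalent to the equality of the $f_j$.

Under Property 4, the variables $\psi_0-m,\psi_1^*-m,\dots,\psi_k^*-m$ are independent with distribution $\mu$, given $\mu$. This gives Property 3.

Conversely, Property 3 implies that $(e_j-e_0)_{j\ge2}$ and $(e_j-e_1)_{j\ge2}$ have the same law. Their empirical distributions converge almost surely to $Q(\psi_0+\cdot)$ and $Q(\psi_1^*+\cdot)$, respectively. These two random measures therefore have the same law. Both have shape $\mu$, and their centres are $m-\psi_0$ and $m-\psi_1^*$. Thus $(\mu,\psi_0-m)$ and $(\mu,\psi_1^*-m)$ have the same law. Given $\mu$, the variable $\psi_1^*-m$ has distribution $\mu$, which proves Property 4. ∎

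## Appendix B Finite sample

**Proof of Theorem 5.** We begin with the last assertion. The centred error vector of a linear combination is the same linear combination of the independent centred error vectors. Property 3 is therefore preserved, and by Lemma 20 so is Property 4. If the shape is continuous, Property 4 makes $H=\mu((-\infty,\psi_0-m])$ uniform given $\mu$.

A location experiment has Property 3, since its errors are $e_j=y_j-y_0$ with $y_0,y_1,\dots$ independent and identically distributed. Any sum that includes it has a density. Hence Property 4 implies Properties 1 and 2. Lemma 17, applied to $\nu_1*\dots*\nu_N$, shows that Property 1 implies Property 2.

Now assume Property 2. By independence, the functions $f_j$ associated with $\nu_1*\dots*\nu_N$ are the $N$th powers of those associated with $\nu$. Lemmas 18 and 19 give
$$\sum_{j=0}^k\xi_jf_j(\xi)^N=0,\qquad\xi\in\Xi_k,\quad N\ge1.\tag{5}$$
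Since also $\sum_j\xi_j=0$, we have $\sum_j\xi_jP\{f_j(\xi)\}=0$ for every complex polynomial $P$.

Fix $\xi\in\Xi_k$ such that no nonempty proper subset of its coordinates has sum zero. Choose $P$ equal to one at $f_0(\xi)$, and equal to zero at each $f_j(\xi)$ that differs from $f_0(\xi)$. Then
$$\sum_{j:\,f_j(\xi)=f_0(\xi)}\xi_j=0.$$
The index set contains $0$, so it must be all of $\{0,\dots,k\}$. Such points $\xi$ are dense in $\Xi_k$. By continuity, $f_0=\dots=f_k$ everywhere on $\Xi_k$, and Lemma 20 gives Properties 3 and 4. ∎

**Proof of Theorem 6.** (1) The functions associated with the difference of two replicates are $|f_j|^2$. Lemmas 17, 18 and 19 give, on $\Xi_k$,
$$\sum_j\xi_jf_j=0,\qquad\sum_j\xi_j|f_j|^2=0.$$
Together with $\sum_j\xi_j=0$, these imply
$$\sum_{j=1}^k\xi_j|f_j-f_0|^2=0.$$
Hence $f_0=\dots=f_k$ on the open subset of $\Xi_k$ where $\xi_1,\dots,\xi_k>0$. By Hölder's inequality, $(e_1,\dots,e_k)$ has an exponential moment, so each $f_j$ is real analytic. The equality extends to all of $\Xi_k$, and Lemma 20 applies.

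(2) A linear combination of location experiments is a location experiment. Apply the second part of Lemma 18, and then Lemma 19, to $\nu_1*\dots*\nu_N$. This gives (5), and we conclude as in the proof of Theorem 5. ∎

**Proof of Corollary 7.** Let $\theta_1,\theta_2,\dots$ be draws from $\Pi$. Under the second statement, $\theta_0,\theta_1,\dots$ are independent with distribution $\Pi$, given $\Pi$. Property 3 of Theorem 5 then holds for every $\psi$.

Conversely, assume the first statement. Take a finite Borel partition $B_1,\dots,B_r$ of $\Theta$, and let $\psi=2^s$ on $B_s$. Let $s_j$ be the index of the cell containing $\theta_j$. A nonzero difference $2^s-2^t$ determines both $s$ and $t$. Hence a nonconstant vector $(s_0,\dots,s_k)$ is determined by the differences $\psi(\theta_j)-\psi(\theta_l)$. By Property 3, each nonconstant value of this vector has the same probability as each of its permutations. Constant values are fixed by permutations, so $(s_0,\dots,s_k)$ is exchangeable.

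As the partition is arbitrary, $(\theta_0,\theta_1,\dots)$ is exchangeable. The empirical distribution of $(\theta_j)_{j\ge2}$ converges almost surely to $\Pi$. Thus $(\Pi,\theta_0)$ and $(\Pi,\theta_1)$ have the same law, which is the second statement. When $p=1$, partitions into consecutive intervals suffice, and $\psi$ is then nondecreasing. ∎

**Proof of Corollary 8.** (1) This is Property 3 with $k=1$.

(2) Put $d(s)=h(\psi_0+s)-h(\psi_0)$. Both $e_1$ and $d(e_1)$ are symmetric, so $d(e_1)$ and $-d(-e_1)$ have the same law. Both are continuous increasing functions of $e_1$. Comparing quantiles, and using the full support of $e_1$, gives $d(s)=-d(-s)$ for all $s$. Thus $h(\psi_0+s)+h(\psi_0-s)=2h(\psi_0)$ for all $\psi_0$ and $s$. Since $h$ is continuous, it is affine.

(3) Suppose that the method is additive. We have $e_1\ge\psi_--\psi(\theta_0)$, so by symmetry the draws lie in $[\psi_-,2\psi(\theta_0)-\psi_-]$ almost surely under $\theta_0$. By mutual absolute continuity, they lie in this interval almost surely under every parameter value. Let $\psi(\theta_0)$ tend to $\psi_-$ along a sequence. The draws then equal $\psi_-$ almost surely. At a parameter value where $\psi>\psi_-$, the error is a nonzero constant, which contradicts symmetry.

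(4) The argument is in the spirit of Dantzig (1940). Suppose that the method is additive. Choose $L$ such that the event $A=\{\mu([-L,L])\ge1/2\}$ has positive probability under one parameter value, and hence under all. For every mean $\psi_0$ and variance $\sigma^2$, Property 4 gives
$$\Pr(A,\ |\psi_0-m|\le L)\ge\tfrac12\Pr(A).$$
Fix $\sigma$ and average over $\psi_0\sim\mathcal N(0,\sigma^2)$. Given a sample of size $n$, the mean $\psi_0$ is then normal with variance $\sigma^2/(n+1)$. The averaged left side is at most $2L\{(n+1)/(2\pi\sigma^2)\}^{1/2}\Pr(A)$, where $\Pr(A)>0$ is also averaged. This is a contradiction for large $\sigma$. ∎

**Proof of Theorem 10.** We first derive a differential equation from exactness, and then solve it.

Define $v$ on $\mathbb R\times(0,1)$ by
$$v\{\theta,F(t;\theta)\}=-\partial_\theta F(t;\theta).$$
This function is positive and continuously differentiable. At $u=F(t;\theta)$, we have $\partial_\theta^2F=vv_u-v_\theta$. For $\theta$ in a bounded set and $0\le s\le1$, Assumption 9 gives
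$$0\le F(t;\theta+s)\le u-sv(\theta,u)+Cs^2.$$
Taking $s=\sqrt u$ yields
$$v(\theta,u)\le(1+C)\sqrt u.\tag{6}$$

*Step 1.* Fix $\theta$. Put $U=F(T;\theta)$, $V=v(\theta,U)$ and $R=\partial^2_\theta F(T;\theta)$. The variable $U$ is uniform, and $V$ and $R$ are bounded. Let $M_1$ and $M_2$ be the first two conditional moments of $e$ given the data of the second experiment. They are independent of $T$. By (2), the value of $1-H$ for $\theta+b\psi$ is
$$W_b=\mathbb E\{F(T;\theta-be)\mid\text{data of both experiments}\}.$$
For a constant $C'$ and all real $s$,
$$|F(T;\theta-s)-U|\le C'|s|,\qquad|F(T;\theta-s)-U-sV|\le C's^2.$$
These bounds follow from Assumption 9 when $|s|\le1$, and from the boundedness of $F$ and $V$ otherwise. Dominated convergence gives, as $b\to0$,
$$\frac{W_b-U}{b}\to VM_1\ \text{ in }L^2,\qquad\frac{W_b-U-bVM_1}{b^2}\to\frac{RM_2}{2}\ \text{ in }L^1.$$
Let $\chi$ be smooth, with derivative $\zeta$ compactly supported in $(0,1)$. By Taylor's formula,
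$$\begin{aligned}
\mathbb E\chi(W_b)-\mathbb E\chi(U)={}&b\,\mathbb E(M_1)\int\zeta v\,du\\
&+\frac{b^2}{2}\Big\{\mathbb E(M_2)\int\zeta\,(vv_u-v_\theta)\,du+\mathbb E(M_1^2)\int\zeta'v^2\,du\Big\}+o(b^2).
\end{aligned}$$
The left side is zero along the given sequence, so both coefficients vanish. Integrate the last term by parts. Since $\zeta$ and $\theta$ are arbitrary, we obtain Burgers' equation
$$v_\theta=\kappa\,vv_u\quad\text{on }\mathbb R\times(0,1),\qquad\kappa=1-\frac{2\,\mathbb E(M_1^2)}{\mathbb E(M_2)}.\tag{7}$$

*Step 2.* By (7), $v$ keeps a constant value $v_0>0$ along any solution of $du/d\theta=-\kappa v(\theta,u)$. Such a solution is therefore a straight line, and it continues for as long as $0<u<1$. If $\kappa\ne0$, the line approaches $u=0$ at a finite value of $\theta$ while $v=v_0$. This contradicts (6). Hence $\kappa=0$, and $v$ depends on $u$ alone.

Put $K(u)=\int_{1/2}^u ds/v(s)$. Then $\partial_\theta K\{F(t;\theta)\}=-1$, so $K\{F(t;\theta)\}=\Lambda(t)-\theta$ with $\Lambda$ increasing. In particular, $K$ is an increasing bijection from $(0,1)$ onto $\mathbb R$. Thus (3) holds with $G=K^{-1}$.

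Conversely, under (3) the variable $\Lambda(T)-\theta$ has distribution function $G$, and (2) is the method of a location experiment. ∎

**Proof of Corollary 11.** (1) We have $\Lambda(Y_i)=x_i^T\beta+\varepsilon_i$, where the $\varepsilon_i$ are independent with distribution function $G$. With $X$ the design matrix, the SwiZs satisfies
$$\beta^*-\beta_0=(X^TX)^{-1}X^T(\varepsilon-\varepsilon^*).$$
Each nonzero linear combination is therefore a location experiment, and is exact.

(2) For the design $I_2$, matching a one-to-one auxiliary statistic amounts to matching both responses. The two coordinates of the draw are then independent given the data, and each follows (2). Fix $\beta_2$ at a value where the error has a finite second moment. This moment is positive, since the draw has a density. If the method for $\beta_1+b\beta_2$ were exact for all $\beta_1$ and $b$, Theorem 10 would give (3). ∎

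## Appendix C Asymptotics

**Proof of Proposition 12.** Convolution is weakly continuous, and $G$ is bounded and uniformly continuous. Hence (1) is a continuous function of $(\nu_1,\dots,\nu_N,y)$, and its value for $\nu^{[n]}$ converges in law to its value for $\nu$.

The interval $[\alpha/2,1-\alpha/2]$ is closed, so the first statement implies Property 1 of Theorem 5 for $\nu$. This gives the third statement. Under the third statement the limit of (1) is uniform, which gives the second. The second implies the first. ∎
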